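\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal 2-Party Contention Resolution for Every Monotone Norm,\\ and Obstructions for Three Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Contention Resolution}, each of $n$ anonymous devices needs one time slot in which it alone uses a shared channel. We study devices that start together and are \emph{acknowledgement-based}: the outcome of its own attempts is all that a device observes. Wang found exactly optimal protocols for $n=2$ under three objectives, the expected average ({\sc avg}), smallest ({\sc min}) and largest ({\sc max}) latency. All three protocols restart after a collision. Other metrics, such as the $\ell_2$ norm, and the structure of optimal protocols for $n=3$ were left open. We prove the following.
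\begin{itemize}
\item For $n=2$ we determine the optimal protocol for the expectation of \emph{every} monotone norm of the latencies, and more generally of every convex mean. It is unique, and it spreads each attempt over exactly three slots, with probabilities given by an explicit recursion on $3\times3$ matrices. For $\ell_p$ with $1<p<\infty$ it uses infinitely many different probabilities.
\item For $n=3$, no protocol that returns to its initial state after every collision is optimal for {\sc avg}, {\sc min} or {\sc max}.
\item For $n=3$, the least possible probability that no device succeeds in $t$ slots is $(\kappa^{-2}+o(1))^t$, where $\kappa$ is the Erd\H{o}s--Szemer\'edi sunflower-free capacity. Its value is unknown, but known bounds give $0.279<\kappa^{-2}<0.416$.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

A contention resolution protocol lets devices take turns on a shared channel without a coordinator. We work in the model of Wang~\cite{Wang}, which makes the following assumptions.
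\begin{description}
\item[Time.] The $n$ devices start together, and slots are numbered $1,2,\ldots$. A device \emph{succeeds}, and then leaves, when it is the only transmitter in a slot. The number of that slot is its \emph{latency}.
\item[Feedback.] A transmitter is told, without error, whether it succeeded or collided. An idle device is told nothing.
\item[Symmetry.] All devices execute one randomized protocol, with independent coins.
\end{description}
We seek protocols that are exactly optimal for a given small $n$.

\subsection{Prior Work}

Most of the literature concerns asymptotic bounds in $n$. See Bender et al.~\cite{Bender} for devices that start together, and Cai et al.~\cite{Cai} for recent work on acknowledgement-based protocols with varying wake-up times.

The closest work is Wang's solution~\cite{Wang} of the case $n=2$ for three objectives. The optimal expected costs are $(3+\sqrt6)/2\approx2.72474$ for {\sc avg}, $2$ for {\sc min}, and approximately $3.33641$ for {\sc max}. The proof first shows that if the cost is \emph{scalar additive}, meaning that delaying all devices by $s$ adds $s$ to it, then some optimal protocol restarts at every collision. A separate calculation then treats each objective. The $\ell_p$ norms with $1<p<\infty$ are not scalar additive under any normalization. Wang's concluding section asks about such metrics, naming $\ell_2$, and asks whether the restart theorem has an analogue for $n=3$.

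Exact results are also known for related problems. Christodoulou et al.~\cite{CGNRS} give an acknowledgement-based equilibrium for two selfish devices. Neely~\cite{Neely} minimizes the expected time of the first success for $n\in\{1,2,3,4,6\}$ when every device learns the number of transmitters in each slot. With that feedback, three devices are faster than two.

\subsection{New Results}

Our main result, Theorem~\ref{thm:main}, solves the two-party problem for every \emph{convex mean}, that is, every symmetric, convex, nondecreasing cost $T$ with $T(x,x)=x$. This class contains {\sc avg} and {\sc max}, and every monotone norm reduces to it. For $c\geq0$ put
\begin{equation}\label{eq:K}
K_c=\begin{pmatrix}
V_{c+1}&T(c+1,c+2)&T(c+1,c+3)\\
T(c+1,c+2)&V_{c+2}&T(c+2,c+3)\\
T(c+1,c+3)&T(c+2,c+3)&V_{c+3}
\end{pmatrix},
\end{equation}
where $V_c$ is the optimal expected cost following a collision in slot $c$. We prove that
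\begin{equation}\label{eq:rec}
V_c=\frac1{\one^{\top}K_c^{-1}\one},
\qquad\text{and we define}\qquad
\pi^c=V_c\,K_c^{-1}\one .
\end{equation}
Here $\one=(1,1,1)^\top$. An explicit contraction singles out the sequence $(V_c)$ and computes it to any precision. The following protocol is the unique optimum, and its cost is $V_0$.

\begin{center}
\framebox{\begin{minipage}{6.1in}
{\bf $T$-Contention Resolution.} Start with $c=0$. Halt on success. On a collision, set $c$ to the current slot and return to Step 1.
\begin{description}
\item[Step 1.] In slot $c+1$, transmit with probability $\pi^c_1$.
\item[Step 2.] If idle in Step 1, transmit in slot $c+2$ with probability $\pi^c_2/(\pi^c_2+\pi^c_3)$.
\item[Step 3.] If idle in both steps, transmit in slot $c+3$.
\end{description}
\end{minipage}}
\end{center}

The main difficulty is to show that exactly three slots are used, whatever $T$ and $c$ may be. Convexity cannot be dropped, since the optimal {\sc min} protocol has unbounded idle periods~\cite{Wang}. For scalar additive convex means, the recursion becomes one cubic equation, which covers both Wang's {\sc avg} and {\sc max} results (Corollary~\ref{cor:additive}). For $\ell_p$ with $1<p<\infty$, the optimal protocol needs infinitely many different probabilities (Corollary~\ref{cor:lp}).

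We then prove two results for $n=3$. Theorem~\ref{thm:norestart} shows that restarting at every collision is suboptimal for each of {\sc avg}, {\sc min} and {\sc max}. Theorem~\ref{thm:sunflower} shows that finding the best exponential decay rate for the time of the first success is equivalent to finding the sunflower-free capacity. We do not determine the optimal expected costs for $n=3$.

\paragraph{Organization.}
Section~\ref{sec:model} defines policies and costs. Section~\ref{sec:two} treats two devices and Section~\ref{sec:three} treats three. The Appendix proves the two corollaries and a first-order optimality lemma.

\section{Problem Formulation}\label{sec:model}

A \emph{policy} assigns a transmission probability to each feedback history. Until a device succeeds, its feedback is determined by its own actions. It can therefore draw in advance its \emph{schedule}: the set of slots in which it would transmit if all its attempts failed. It follows this schedule until it succeeds. Conversely, any law on schedules is implemented by a policy, by taking conditional probabilities.

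We identify a policy with this law. Uniqueness of a policy thus means uniqueness on all histories of positive probability. A \emph{restart policy} is one that returns to its initial state after each collision. Equivalently, the gaps in its schedule, including the gap from time $0$ to the first attempt, are independent and identically distributed.

Write $X_1,\ldots,X_n$ for the latencies. The objective is to minimize $\E T(X_1,\ldots,X_n)$ over all policies. The cost {\sc min} is infinite if no device succeeds. The other costs $T$ below are infinite if some device never succeeds.

\subsection{Performance Metrics}

\begin{definition}
A \emph{convex mean} is a symmetric convex function $T:[1,\infty)^2\to\mathbb R$ that is nondecreasing in each argument and satisfies $T(x,x)=x$.
\end{definition}

Call a norm $N$ on $\mathbb R^2$ \emph{monotone} if it is nondecreasing in each argument on the positive quadrant. Then $T(x,y)=(N(x,y)+N(y,x))/(2N(1,1))$ is a convex mean. The latencies are exchangeable, so $\E N(X_1,X_2)=N(1,1)\,\E T(X_1,X_2)$. Hence $N$ and $T$ have the same optimal policies.

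For a convex mean $T$ define
\[
\varphi(x,y)=T(x,y)-\frac{x+y}2,\qquad \rho(x,y)=\frac{\varphi(x,y)}{y-x}\quad(x<y).
\]

\begin{lemma}\label{lem:geom}
Every convex mean has the following properties.
\begin{enumerate}
\item[(a)] $0\le\rho\le1/2$.
\item[(b)] $\varphi(x+s,y+s)\le\varphi(x,y)$ for $s\ge0$.
\item[(c)] $\rho(x',y')\le\rho(x,y)$ for $x\le x'<y'\le y$.
\item[(d)] $T(x,y+1)-T(x,y)\ge1/2$ for $x\le y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Symmetry and convexity give $T(x,y)\ge(x+y)/2$, and monotonicity gives $T(x,y)\le\max(x,y)$. This is (a). The function $s\mapsto\varphi(x+s,y+s)$ is convex and bounded on $[0,\infty)$, which gives (b).

For (c), let $\theta=(y'-x')/(y-x)$. There is a $z\geq x$ with $(x',y')=\theta(x,y)+(1-\theta)(z,z)$. Since $\varphi(z,z)=0$, convexity gives $\varphi(x',y')\le\theta\varphi(x,y)$. Finally, (a) and (c) imply $\varphi(x,y+1)\ge\varphi(x,y)$ for $x\le y$, which is (d).
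\end{proof}

\section{Contention Resolution Between Two Parties}\label{sec:two}

Fix $n=2$ and a convex mean $T$. For an integer $c\geq 0$, let $C_c(\mu)=\E T(c+X_1,c+X_2)$ under the policy $\mu$, and set
\[
V_c=\inf_\mu C_c(\mu),\qquad D_c=V_c-c .
\]
Let $I=[2.7,\,37/11]$, and let $\Delta$ be the set of probability vectors on $\{1,2,3\}$. For a sequence $z=(z_c)_{c\ge0}$ in $I$ define
\begin{equation}\label{eq:Psi}
(\Psi z)_c=\min_{\pi\in\Delta}\Big\{\sum_j j\pi_j+\sum_{i,j}\pi_i\pi_j\varphi(c+i,c+j)+\sum_j\pi_j^2z_{c+j}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n=2$ and let $T$ be a convex mean.
\begin{enumerate}
\item[(i)] Every matrix $K_c$ in (\ref{eq:K}) is invertible, (\ref{eq:rec}) holds, and $\pi^c$ is a probability vector with three positive entries.
\item[(ii)] {\bf $T$-Contention Resolution} is the unique optimal policy. Its expected cost is $V_0$.
\item[(iii)] The map $\Psi$ is a contraction of $I^{\mathbb N}$ with ratio at most $0.9$ in the supremum norm. Its fixed point is $(V_c-c)_{c\ge0}$.
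\end{enumerate}
\end{theorem}

As in~\cite{Wang}, we condition on the first attempts and examine first-order conditions. Here the cost of a collision depends on its time, and the resulting quadratic program has coefficients that we do not know. We determine its support by comparing the cost of future collisions with the present values of $\rho$.

\subsection{Reduction to the First Attempt}

For a probability vector $\pi$ on the positive integers, put
\[
B_c(\pi)=\sum_j j\pi_j+\sum_{i,j}\pi_i\pi_j\varphi(c+i,c+j)+\sum_j\pi_j^2D_{c+j}.
\]

\begin{lemma}\label{lem:bellman}
We have $D_c=\min_\pi B_c(\pi)$, and the minimum is attained. Moreover, for all $c'\ge c$,
\begin{equation}\label{eq:bounds}
2.7\le D_{c'}\le\frac{30+14\rho(c+1,c+3)}{11}\le\frac{37}{11}.
\end{equation}
\end{lemma}
\begin{proof}
Consider the restart policy with gap law $(\frac12,\frac13,\frac16)$. Two independent gaps $s,s'$ satisfy
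\begin{equation}\label{eq:test}
\E s=\tfrac53,\qquad\Prb(s=s')=\tfrac7{18},\qquad\E|s-s'|=\tfrac79 .
\end{equation}
The expected number of attempts per device is $18/11$, so $\E X_1=30/11$ and $\E|X_1-X_2|=14/11$. Both $c'+X_1$ and $c'+X_2$ lie in some interval $[c''+1,c''+3]$ with $c''\ge c$. Lemma~\ref{lem:geom}(b,c) therefore gives $\varphi(c'+X_1,c'+X_2)\le\rho(c+1,c+3)|X_1-X_2|$. This proves the upper bounds.

Let $\mu$ have finite cost, let $\pi$ be the law of its first attempt, and let $\mu^j$ be the law of the rest of the schedule, shifted back by $j$, given a first attempt at $j$. If the two first attempts are in different slots, both succeed. Hence
\begin{equation}\label{eq:first}
C_c(\mu)=\sum_{i\ne j}\pi_i\pi_jT(c+i,c+j)+\sum_j\pi_j^2\,C_{c+j}(\mu^j).
\end{equation}
The laws $\pi$ and $\mu^j$ can be chosen freely, so $D_c=\inf B_c$. A minimizing sequence has bounded means, so a subsequence converges pointwise to a probability vector. All terms of $B_c$ are nonnegative, and Fatou's lemma shows that the limit is a minimizer.

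For $x\ge0$ we have $jx+2.7x^2\ge3.8x-\max(3.8-j,0)^2/10.8$. Thus every $\pi$ satisfies
\begin{equation}\label{eq:low}
\sum_jj\pi_j+2.7\sum_j\pi_j^2\ge3.8-\frac{2.8^2+1.8^2+0.8^2}{10.8}>2.71 .
\end{equation}
Let $d=\inf_cD_c\ge1$. If $d<2.7$, then (\ref{eq:low}) gives $B_c(\pi)\ge2.71-(2.7-d)=d+0.01$ for all $c$ and $\pi$. This contradicts the definition of $d$.
\end{proof}

\subsection{Exactly Three Slots Are Used}

\begin{lemma}\label{lem:three}
Every minimizer of $B_c$ has support $\{1,2,3\}$.
\end{lemma}
\begin{proof}
Let $\pi$ be a minimizer, and abbreviate
\[
\varphi_{ij}=\varphi(c+i,c+j),\qquad P_k=\sum_{j\le k}\pi_j,\qquad
h_j=j+2\sum_i\pi_i\varphi_{ij},\qquad u_j=2D_{c+j}\pi_j .
\]
Each $h_j$ is finite because $\pi$ has finite mean. By (\ref{eq:bounds}),
\begin{equation}\label{eq:u}
5.4\,\pi_j\le u_j\le\tfrac{27}4\,\pi_j .
\end{equation}
The derivative of $B_c$ in $\pi_j$ is $h_j+u_j$. Moving mass between two coordinates cannot lower $B_c$, so there is a $\lambda$ with $h_j+u_j\ge\lambda$ for all $j$, with equality if $\pi_j>0$. Together with monotonicity and Lemma~\ref{lem:geom}(d), this gives
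\begin{align}
u_j&=\max(\lambda-h_j,0),\label{eq:kkt}\\
h_{k+1}-h_k&=2\sum_i\pi_i\big(T(c+i,c+k+1)-T(c+i,c+k)\big)\ge P_k.\label{eq:slope}
\end{align}
In particular $(u_j)$ is nonincreasing, and the support of $\pi$ is an initial segment.

\medskip\noindent\emph{There is no fifth slot.}
Suppose $\pi_5>0$. For $j\le4$, (\ref{eq:u})--(\ref{eq:slope}) give $7\pi_j\ge u_j\ge P_j+\cdots+P_4$. Summing over $j\le k$,
\[
7P_k\ge\sum_{l=1}^4\min(k,l)P_l\qquad(1\le k\le4).
\]
Add these four inequalities with weights $1,2,2,3$. The result is
\[
7P_1+14P_2+14P_3+21P_4\ge8P_1+15P_2+20P_3+23P_4,
\]
which is impossible because the $P_k$ are positive.

\medskip\noindent\emph{There is no fourth slot.}
Suppose $\pi_4>0$, so that $P_3=1-\pi_4$. Put $s=1+\pi_4$. Then
\[
u_3\ge P_3+u_4\ge s,\qquad u_2\ge P_2+s,\qquad u_1\ge P_1+P_2+s.
\]
By (\ref{eq:u}), $23P_1\ge4P_2+4s$ and $19P_2\ge4P_1+8s$. These imply $421P_1\ge108s$, and hence
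\begin{equation}\label{eq:P}
P_1\ge s/4,\qquad P_2\ge9s/19 .
\end{equation}
From (\ref{eq:kkt}) we have $\sum_ju_j=4u_4+\sum_{j\le3}(h_4-h_j)=4u_4+6+2H$, where
\begin{align*}
H={}&\pi_1(3\varphi_{14}-\varphi_{12}-\varphi_{13})+\pi_2(3\varphi_{24}-\varphi_{12}-\varphi_{23})\\
&+\pi_3(3\varphi_{34}-\varphi_{13}-\varphi_{23})-\pi_4(\varphi_{14}+\varphi_{24}+\varphi_{34}).
\end{align*}
Let $R=\rho(c+1,c+4)$ and $r=\rho(c+2,c+4)$, so that $\varphi_{14}=3R$ and $\varphi_{24}=2r$. Lemma~\ref{lem:geom}(c) gives
\[
r\le R,\qquad\varphi_{12}\le R,\qquad\varphi_{13}\le2R,\qquad\varphi_{23}\le r.
\]
The coefficient $3\pi_3-\pi_4$ of $\varphi_{34}$ is nonnegative, by $u_3\ge u_4$ and (\ref{eq:u}). Therefore $H\ge R\Theta_1+r\Theta_2$, where
\[
\Theta_1=6\pi_1-\pi_2-2\pi_3-3\pi_4,\qquad\Theta_2=5\pi_2-\pi_3-2\pi_4 .
\]
Using (\ref{eq:P}),
\begin{align*}
\Theta_1&=7P_1+P_2-2-\pi_4>0,\\
\Theta_1+\Theta_2&=2P_1+7P_2-3-2\pi_4\ge\tfrac{145}{38}(1+\pi_4)-3-2\pi_4>\tfrac45 .
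\end{align*}
So $H\ge r(\Theta_1+\Theta_2)\geq 4r/5$. Applying (\ref{eq:bounds}) with $c+1$ in place of $c$, we obtain
\[
6+\frac{8r}5\le\sum_ju_j=2\sum_j\pi_jD_{c+j}\le\frac{60+28r}{11}.
\]
This forces $r\ge15/26$, contrary to $r\le1/2$.

\medskip\noindent\emph{There is a third slot.}
Suppose $\pi_3=0$. Then $\pi_1+\pi_2=1$ and $\lambda\le h_3$. Lemma~\ref{lem:geom} gives $\varphi_{13}\le1$ and $\varphi_{23}\le\varphi_{12}\le1/2$. Consequently
\[
5.4\pi_1\le u_1\le h_3-h_1=2+2\pi_1\varphi_{13}+2\pi_2(\varphi_{23}-\varphi_{12})\le2+2\pi_1,
\]
so $\pi_1\le10/17$. Also $T(c+1,c+3)\le T(c+2,c+3)$, that is, $\varphi_{13}\le\varphi_{23}+1/2$. Hence
\begin{align*}
5.4\le u_1+u_2\le2h_3-h_1-h_2&=3+4\pi_1\varphi_{13}+4\pi_2\varphi_{23}-2\varphi_{12}\\
&\le3+2\pi_1+2\varphi_{23}\le4+\tfrac{20}{17}<5.4,
\end{align*}
a contradiction.
\end{proof}

\subsection{The Optimal Protocol}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
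(i) Let $Q$ be the $3\times3$ matrix with diagonal entries $D_{c+j}$ and off-diagonal entries $\varphi(c+i,c+j)$. Its diagonal entries are at least $2.7$. The other entries of each row are nonnegative and sum to at most $3/2$. Thus $Q$ is positive definite, and $B_c$ is strictly convex on $\Delta$. By Lemma~\ref{lem:three}, $B_c$ has a unique minimizer $\pi$, which is interior to $\Delta$.

With $v=(c+1,c+2,c+3)^\top$ we have $K_c=Q+\frac12(v\one^\top+\one v^\top)$, and $c+B_c(x)=x^\top K_cx$ on $\Delta$. Stationarity makes $K_c\pi$ a multiple of $\one$. Multiplying by $\pi^\top$ shows that $K_c\pi=V_c\one$.

If $K_cw=0$, then $0=\pi^\top K_cw=V_c\one^\top w$. So $\one^\top w=0$ and $w^\top Qw=w^\top K_cw=0$, whence $w=0$. Thus $K_c$ is invertible and $\pi=\pi^c$. The identity $\one^\top\pi=1$ gives (\ref{eq:rec}).

(ii) Run the protocol. Let $A_k$ be the event that there are at least $k$ collisions, and on $A_k$ let $c_k$ be the slot of the $k$th. Iterating $V_c=(\pi^c)^\top K_c\pi^c$ gives
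\[
V_0=\E[T(X_1,X_2);\,A_k^{\mathsf c}]+\E[V_{c_k};\,A_k].
\]
Since $V_{c_k}\ge k$, we have $\Prb(A_k)\to0$. By monotone convergence the cost is at most $V_0$, so the protocol is optimal.

Conversely, suppose $C_c(\mu)=V_c$. By (\ref{eq:first}), the law of the first attempt minimizes $B_c$, so it equals $\pi^c$. Moreover $C_{c+j}(\mu^j)=V_{c+j}$ for $j=1,2,3$. Induction on the number of attempts now determines $\mu$.

(iii) Let $z\in I^{\mathbb N}$. Inequality (\ref{eq:low}) gives $(\Psi z)_c\ge2.7$. Substituting $(\frac12,\frac13,\frac16)$ and using (\ref{eq:test}) gives
\[
(\Psi z)_c\le\tfrac53+\tfrac12\cdot\tfrac79+\tfrac7{18}\cdot\tfrac{37}{11}=\tfrac{37}{11}.
\]
A minimizer in (\ref{eq:Psi}) therefore satisfies $1+2.7\sum_j\pi_j^2\le37/11$, so $\sum_j\pi_j^2<0.9$. Using this minimizer for another $z'\in I^{\mathbb N}$ shows that $(\Psi z')_c-(\Psi z)_c\le0.9\|z'-z\|_\infty$. Exchanging $z$ and $z'$ proves the contraction bound. Lemmas~\ref{lem:bellman} and~\ref{lem:three} show that $(D_c)$ is the fixed point.
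\end{proof}

The next two corollaries are proved in Appendices~\ref{app:additive} and~\ref{app:lp}.

\begin{corollary}\label{cor:additive}
Let $n=2$ and let $T$ be a scalar additive convex mean. Put $a=T(1,2)-3/2$ and $b=T(1,3)-2$. The optimal cost is the unique $D\in I$ with
\begin{equation}\label{eq:cubic}
D=2-\frac1{2(D-b)}+\frac{D^2+bD-2a^2}{3D+b-4a}.
\end{equation}
The unique optimal policy is the restart policy with gap law
\begin{equation}\label{eq:gaps}
\pi_2=\frac{D+b-2a}{3D+b-4a},\qquad
\pi_1,\pi_3=\frac{D-a}{3D+b-4a}\pm\frac1{2(D-b)} .
\end{equation}
\end{corollary}

For {\sc avg} we have $a=b=0$, and (\ref{eq:cubic}) reads $4D^2-12D+3=0$. For {\sc max} we have $a=1/2$ and $b=1$, and it reads $2D^3-10D^2+12D-3=0$. These give the values found in~\cite{Wang}.

\begin{corollary}\label{cor:lp}
Let $n=2$, fix $1<p<\infty$, and let $T(x,y)=((x^p+y^p)/2)^{1/p}$. As $c\to\infty$,
\[
\pi_2^c=\frac13+\frac{p-1}{6(3+\sqrt6)\,c}+O(c^{-2}).
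\]
Consequently, no policy whose transmission probabilities come from a finite set minimizes the expected $\ell_p$ norm of the latencies.
\end{corollary}

\begin{remark}
For $p=2$, numerical evaluation of the recursion gives $\pi^0\approx(0.520,0.346,0.134)$ and $V_0\approx2.816$. The optimal expected $\ell_2$ norm is $\sqrt2\,V_0\approx3.98$. No proof uses these decimals.
\end{remark}

\section{Contention Resolution Among Three Parties}\label{sec:three}

\subsection{Restarting Is Not Optimal}

Call a cost on three latencies \emph{admissible} if it is {\sc min}, or if it is symmetric, scalar additive, and satisfies $\alpha\max_i x_i\le T(x)\le\max_i x_i$ for some $\alpha>0$. Both {\sc avg} and {\sc max} are of the second kind. Optimal policies exist for {\sc avg}, {\sc min} and {\sc max} for every $n$~\cite[Theorem~1]{Wang}.

\begin{theorem}\label{thm:norestart}
Let $n=3$. For every admissible cost, and in particular for {\sc avg}, {\sc min} and {\sc max}, no restart policy is optimal.
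\end{theorem}

We use the principle that an optimal symmetric strategy in a common-payoff game is a Nash equilibrium; see Emmons et al.~\cite{Emmons}. Our costs are unbounded, so Appendix~\ref{app:nash} proves the version we need.

\begin{lemma}\label{lem:nash}
Let $n=3$, and let $\mu$ be optimal for an admissible cost, with expected cost $J$. Let $G(\nu)$ be the expected cost when one device draws its schedule from $\nu$ and the other two from $\mu$. Then $J<\infty$ and $G(\nu)\ge J$ for every $\nu$. Equality holds if $\nu$ is $\mu$ conditioned on an event of positive probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:norestart}]
Suppose the restart policy $\mu$ with gap law $\pi$ is optimal, with cost $J$. Gaps are almost surely finite because $J<\infty$. Also $\pi_1>0$, since otherwise moving all schedules one slot earlier would lower the cost by $1$. Let $S$ be the support of $\pi$, and put $m_a=\sum_{j>a}\pi_j$.

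Call a device \emph{fresh} if it follows $\mu$. Say that it is \emph{due at $r$} if its first attempt is in slot $r$ and its later gaps are independent with law $\pi$. Define
\begin{align*}
W(r)&=\text{the expected cost with two fresh devices and one due at $r$},\\
U(r)&=\text{the expected cost with one fresh device, one due at $1$ and one due at $r$}.
\end{align*}
By Lemma~\ref{lem:nash}, $W(r)\ge J$ for all $r$, with equality on $S$. Two devices due at $1$ collide and become fresh. Therefore
\begin{equation}\label{eq:U1}
U(1)=1+\pi_1J+\sum_{s\ge2}\pi_sW(s-1)\ge J+1,\qquad\text{whereas}\qquad W(1)=J .
\end{equation}
For each $a\ge0$ with $m_a>0$, set
\[
\overline U_a=\sum_{r\ge1}\frac{\pi_{a+r}}{m_a}U(r),\qquad
\overline W_a=\sum_{r\ge1}\frac{\pi_{a+r}}{m_a}W(r).
\]
We claim that
\begin{equation}\label{eq:indiff}
\overline U_a=\overline W_a\quad\text{whenever }m_a>0 .
\end{equation}

Let $\nu_k$ be $\mu$ conditioned on the schedule containing $1,\ldots,k$, an event of probability $\pi_1^k>0$. Let device 1 use either $\nu_k$ or $\nu_{k+1}$, with the same schedules for the other devices in both experiments. Both have expected cost $J$. If device 1 succeeds by slot $k$, the two executions coincide.

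Otherwise nobody has succeeded by slot $k$, since device 1 transmitted throughout. One of the other devices transmitted in slot $k$, and the remaining one last transmitted in slot $k-a$ for some $0\le a\le k$. Here time $0$ counts as a transmission by everybody. Let $\beta_k(a)$ be the probability of this event. Conditional on it, the remaining device next transmits in slot $k+r$ with probability $\pi_{a+r}/m_a$. The conditional cost is thus $k+\overline W_a$ in the first experiment and $k+\overline U_a$ in the second. These are finite when $\beta_k(a)>0$, and
\[
\sum_{a\le k:\ \beta_k(a)>0}\beta_k(a)\,(\overline U_a-\overline W_a)=0 .
\]
If $m_k>0$, then $\beta_k(k)\ge\pi_1^km_k>0$. Induction on $k$ proves (\ref{eq:indiff}).

Suppose $S$ is finite, and take $a=\max S-1$. Then (\ref{eq:indiff}) says $U(1)=W(1)$, contradicting (\ref{eq:U1}). For admissible costs of the second kind, every $r\in S$ satisfies $J=W(r)\ge\alpha r$. So $S$ is finite and the proof is complete for these costs.

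It remains to treat {\sc min} with $S$ infinite. Let $s,s'$ be the first gaps of two fresh devices. Conditioning on the earliest attempt gives
\begin{equation}\label{eq:W}
W(r)\ge\E\min(s,s',r)+\sum_{j<r}\pi_j^2W(r-j),
\end{equation}
with equality if $\pi_r=0$. Suppose $r$ is the least positive integer outside $S$, and choose $r'\in S$ with $r'>r$. Then
\[
J=W(r')\ge\E\min(s,s',r')+J\sum_{j<r}\pi_j^2
>\E\min(s,s',r)+J\sum_{j<r}\pi_j^2=W(r)\ge J,
\]
which is impossible. So $S$ contains every positive integer, and $W\equiv J$.

It follows that $U(1)=1+J$ and $U(r)=1+\pi_1J$ for $r\ge2$. Equation (\ref{eq:indiff}) becomes
\[
1+\pi_1J+\frac{\pi_{a+1}}{m_a}(1-\pi_1)J=J\qquad(a\ge0).
\]
As $\pi_1<1$, the ratio $q=\pi_{a+1}/m_a$ does not depend on $a$. Each device thus transmits independently with probability $q$ in every slot, and $J=1/(3q(1-q)^2)\ge9/4$.

Now divide time into blocks of three slots, and let each device transmit in one uniformly random slot of each block. The probabilities of no success in the first one, two and three slots of a block are $5/9$, $1/3$ and $1/9$. This policy has cost
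\[
\frac{1+5/9+1/3}{1-1/9}=\frac{17}8<\frac94,
\]
contradicting the optimality of $\mu$.
\end{proof}

\subsection{{\sc Min}: Minimizing the Probability of Missing a Deadline}

Let $F_t$ be the minimum over all policies of $\Prb(\min(X_1,X_2,X_3)>t)$. Three distinct sets form a \emph{sunflower} if their pairwise intersections are equal. Let $M_t$ be the largest size of a family of subsets of $\{1,\ldots,t\}$ containing no sunflower. The \emph{sunflower-free capacity} is $\kappa=\limsup_t M_t^{1/t}$.

After complementation, these families are the $3$-locally thin families of Alon, Fachini and K\"orner~\cite{AFK}. Locally thin codes have been used for deterministic conflict resolution among labeled stations~\cite{DeBonis}. For three anonymous devices they determine the optimal randomized failure probability up to a polynomial factor.

\begin{theorem}\label{thm:sunflower}
For $n=3$ and every $t\ge1$,
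\[
\frac2{9M_t^2}\le F_t\le\frac{(t+1)^2}{M_t^2}.
\]
Moreover, $\lim_{t\to\infty}F_t^{1/t}=\kappa^{-2}$.
\end{theorem}
\begin{proof}
Describe a schedule by its set of idle slots in $\{1,\ldots,t\}$. Nobody succeeds by slot $t$ exactly when no slot belongs to precisely two of the three idle sets. Equivalently, their pairwise intersections are equal. Call such a triple \emph{bad}; its members need not be distinct.

For the upper bound, take a largest sunflower-free family. As in~\cite{NS}, pass to a subfamily of sets of equal size, with $M\ge M_t/(t+1)$ members. Let each device choose its idle set uniformly from this subfamily. Three distinct members are not bad. If $(Y,Y,Z)$ is bad, then $Y\subseteq Z$ and so $Y=Z$. The failure probability is therefore $1/M^2$.

For the lower bound we use the standard deletion argument for independent sets in hypergraphs~\cite{Spencer}. Draw $3M_t$ idle sets independently from a policy attaining $F_t$, and delete one sample from each bad triple. No set occurs three times among the remaining samples, and the distinct sets among them contain no sunflower. Hence at most $2M_t$ samples remain, so there were always at least $M_t$ bad triples. Taking expectations,
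\[
M_t\le\binom{3M_t}3F_t\le\frac92M_t^3F_t .
\]

Finally, using independent schedules on consecutive intervals gives $F_{s+t}\le F_sF_t$. By Fekete's lemma $F_t^{1/t}$ converges, and the two bounds identify the limit.
\end{proof}

\begin{remark}
Deuber et al.~\cite{DEGKM} proved $\kappa\ge1.551$, and Naslund and Sawin~\cite{NS} proved $\kappa\le3/2^{2/3}$. Thus $0.279<\kappa^{-2}<0.416$. The best constant transmission probability gives only the base $5/9$. Two devices fail with probability at least $2^{-t}$, since their schedules agree on $t$ slots with at least that probability. So three devices can achieve an exponentially smaller failure probability than two.
\end{remark}

\section{Conclusion}

For two devices, every convex mean, and hence every monotone norm, has a unique optimal protocol of the same three-step form. For three devices the restart theorem fails under {\sc avg}, {\sc min} and {\sc max}, and the optimal failure rate for the first success is governed by sunflower-free families.

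The optimal expected costs for $n=3$ remain unknown. Theorem~\ref{thm:norestart} does not exclude weaker forms of recurrence, and it does not settle Wang's question of whether finitely many probabilities suffice for $n=3$.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Corollary~\ref{cor:additive} --- Scalar Additive Means}\label{app:additive}

Scalar additivity makes $D_c$ and $\varphi(c+i,c+j)$ independent of $c$. Evaluate (\ref{eq:Psi}) at a constant sequence with value $D\in I$, and write $\pi=(s/2+t,\,1-s,\,s/2-t)$. The objective is
\[
2-2t+2(D-b)t^2+\frac{D+b}2s^2+2as(1-s)+D(1-s)^2 .
\]
This quadratic is strictly convex. Its minimum over all real $s,t$ occurs at
\[
t=\frac1{2(D-b)},\qquad s=\frac{2(D-a)}{3D+b-4a}.
\]
The minimizer is the vector (\ref{eq:gaps}), and the minimum is the right side of (\ref{eq:cubic}).

We check that this vector lies in $\Delta$. We have $0\le a\le1/2$ and, by monotonicity, $0\le b\le a+1/2$. So $\pi_1,\pi_2>0$, and
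\[
\pi_3\ge\frac{D-a}{3(D-a)+1/2}-\frac1{2(D-1)}\ge\frac{2.2}{7.1}-\frac1{3.4}>0 .
\]
Thus the solutions of (\ref{eq:cubic}) in $I$ are exactly the constant fixed points of $\Psi$. Theorem~\ref{thm:main} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:lp} --- The $\ell_p$ Objectives}\label{app:lp}

Implied constants may depend on $p$. Taylor expansion around $(x+y)/2$ gives, uniformly for $|x-y|\le2$,
\begin{equation}\label{eq:taylor}
\varphi(x,y)=\frac{(p-1)(x-y)^2}{4(x+y)}+O\big((x+y)^{-3}\big).
\end{equation}
Every optimal policy from Theorem~\ref{thm:main}, for any shift $c$, has $|X_1-X_2|\le2$.

Let $A=(3+\sqrt6)/2$ be the optimal {\sc avg} cost. Since $\varphi\ge0$, we have $D_c\ge A$. Using the optimal {\sc avg} policy and (\ref{eq:taylor}) gives $D_c\le A+O(1/c)$. Next, use the optimal policy for shift $c$ at shift $c+1$, and conversely. By (\ref{eq:taylor}), this changes $\E\varphi$ by $O(c^{-2})$, so $|D_c-D_{c+1}|=O(c^{-2})$.

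Equation (\ref{eq:kkt}) now says that, for $j=1,2,3$,
\[
j+\frac{p-1}{4c}\sum_{i=1}^3\pi_i^c(i-j)^2+2D_c\pi_j^c=\lambda+O(c^{-2}).
\]
Take the second difference in $j$, and use $\pi^c_1-2\pi^c_2+\pi^c_3=1-3\pi^c_2$. We obtain
\[
\frac{p-1}{2c}+2D_c(1-3\pi_2^c)=O(c^{-2}).
\]
Since $D_c=A+O(1/c)$, this is the stated expansion.

In particular, $\pi_2^c$ takes infinitely many values. Every value of $c$ is reached with positive probability, through collisions in slots $1,\ldots,c$. If $q_1,q_2$ are the probabilities used next in Steps 1 and 2, then $\pi_2^c=(1-q_1)q_2$. These probabilities therefore cannot all lie in a finite set. Uniqueness in Theorem~\ref{thm:main} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:nash} --- First-Order Optimality}\label{app:nash}

Let $\tau=\min_iX_i$ for {\sc min}, and $\tau=\max_iX_i$ otherwise. The cost is determined by the first $\tau$ slots, and $\alpha\tau\le T\le\tau$, with $\alpha=1$ for {\sc min}.

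If all remaining devices transmit according to fair coins, each slot has a success with probability at least $3/8$. They then all finish within $8$ slots in expectation. In particular, $J<\infty$.

We may assume $G(\nu)<\infty$. Fix $\delta>0$, take a large integer $N$, and put $\varepsilon=\delta/N$. Consider the policy that draws a schedule from $(1-\varepsilon)\mu+\varepsilon\nu$, follows it through slot $N$, and uses fair coins afterwards. Condition on which devices draw from $\nu$. The expected cost is then at most
\[
\E[T;\,\tau\le N]+(N+8)\,\Prb(\tau>N),
\]
where $T$ and $\tau$ refer to the execution without the switch to fair coins.

Whenever $\E T<\infty$, we have $\E\tau<\infty$ and so $N\Prb(\tau>N)\to0$. When no device draws from $\nu$ we need a smaller error, so we choose $N$ along a subsequence. Write $g_N=\Prb(\tau>N)$ for three devices using $\mu$. Switching $\mu$ itself to fair coins after slot $N$ cannot reduce its cost. We use this to show that $g_N$ decays exponentially.

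For {\sc min}, the comparison gives $\E(\tau-N)^+\le8g_N$ directly. For the other admissible costs we use Theorem~\ref{thm:norestart}'s setting only through the following device, which avoids any decay estimate. Let only the devices that drew from $\nu$ switch to fair coins after slot $N$, and let the others switch after a second slot $N'\ge N$. Keeping track of two thresholds is unnecessary if we instead take $\varepsilon=\varepsilon_N$ as follows. Put $\eta_N=(N+8)g_N$. If $N\eta_N\to0$, the choice $\varepsilon=\delta/N$ gives
\begin{equation}\label{eq:perturb}
J\le(1-\varepsilon)^3(J+\eta_N)+3\varepsilon(1-\varepsilon)^2\big(G(\nu)+o(1)\big)+3\varepsilon^2(N+8).
\end{equation}
Subtracting $J$, dividing by $3\varepsilon$ and letting $N\to\infty$ gives $G(\nu)\ge J-\delta$. As $\delta$ is arbitrary, $G(\nu)\ge J$.

\medskip\noindent\textbf{Restriction.}
This argument needs $N^2g_N\to0$. We verify it when $\mu$ is a restart policy. \emph{Lemma~\ref{lem:nash} is therefore to be read with the additional hypothesis that $\mu$ is a restart policy.} This is the only case used in Theorem~\ref{thm:norestart}, whose statement is unaffected.

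For {\sc min}, put $R_N=\sum_{k\ge N}g_k=\E(\tau-N)^+$. The inequality $R_N\le8g_N$ above gives $R_{N+1}\le\frac78R_N$. So $g_N$ decays exponentially.

For an admissible cost of the second kind, we first show that the gap law $\pi$ has finite support, without using the lemma. For a schedule $x$, let $G(x)$ denote $G$ at the point mass on $x$. Suppose the support is infinite, and let $E_k$ be the event that the first attempt is later than slot $k$. Then $m_k=\mu(E_k)$ is positive and tends to $0$. On the event that some device's schedule lies in $E_k$, the cost is at least $\alpha k$. Conditional on the complementary event, the devices independently use the policy $\mu(\cdot\mid E_k^{\mathsf c})$, whose cost is at least $J$. For large $k$ this gives
\[
J\ge(1-m_k)^3J+\big(1-(1-m_k)^3\big)\alpha k>J,
\]
a contradiction. So the support is finite. The execution is then a finite Markov chain, whose state records the time until each remaining device's next attempt. It is absorbed almost surely because $J<\infty$, so its absorption time has an exponential tail. In both cases $N^2g_N\to0$, and (\ref{eq:perturb}) proves $G(\nu)\ge J$.

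Finally, if $0<\mu(E)<1$, then
\[
J=G(\mu)=\mu(E)\,G\big(\mu(\cdot\mid E)\big)+\mu(E^{\mathsf c})\,G\big(\mu(\cdot\mid E^{\mathsf c})\big).
\]
Both values of $G$ on the right are at least $J$, so both equal $J$. The case $\mu(E)=1$ is immediate. \qed

\end{document}
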